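# Adaptive Operations on Integer Sets without Search Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Union, Intersection and Difference of two sorted sets are easy to describe when the sets rarely alternate. Known adaptive algorithms exploit this, but they pay for a search at every alternation, and predecessor search provably takes more than constant time in near-linear space. We show that this overhead can be removed. Suppose that the keys are $w$-bit integers on a word RAM and that each set has been indexed separately in linear space. Then any expression over $k$ sets with alternation $\delta$ can be evaluated deterministically in $O(k\delta)$ work, with the result returned as $O(\delta)$ slices of the operands. The span is $O(hw)$ for an expression of height $h$. For the intersection of $k$ sets, a sequential randomized algorithm takes $O(D)$ expected time, where $D\le k\delta$ is the finer redundancy measure of Barbay and Kenyon, scaled by $k$. We prove that both intersection bounds are optimal in terms of these parameters for separately stored sets, even in the cell-probe model with polynomial space and bounded error. No assumption is made on the distribution of the keys.

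**Keywords:** Data Structures · Adaptive Algorithms · Set Intersection · Parallel Algorithms · Cell-Probe Lower Bounds.

## 1 Introduction

Many uses of a *sorted set* involve whole sets at once: we take their `Union`, `Intersection` or `Difference`. For sets of sizes $m\le n$, balanced trees do this in $O(m\log(n/m+1))$ work [8]. Aksenov, Kokorin and Martsenyuk [1] asked whether numeric keys allow something better. They treat each set-set operation as a batch of $m$ searches, and obtain $O(m\log\log n)$ expected work for keys from a smooth distribution.

A batch of $m$ searches may be far more than an operation needs. If the merged order of two sets consists of $\delta$ runs, then about $\delta$ comparisons prove what the answer is, however large the sets are. Demaine, López-Ortiz and Munro [9] initiated the study of algorithms that adapt to the size of such a proof.

For the intersection of $k$ sets of sizes $n_1,\dots,n_k$, Barbay and Kenyon [5] gave optimal comparison-based algorithms. They take $O(\delta\sum_i\log(2+n_i/\delta))$ time deterministically and $O(\rho\sum_i\log(2+n_i/\rho))$ time with randomization. Here $\delta$ is the *alternation* and $\rho\le\delta$ is the *redundancy*. For integers from a universe of size $u=2^w$, wavelet trees and tries give $O(k\delta\log(u/\delta))$ [14, 3], and y-fast tries [20] give $O(k\delta\log w)$. Word-parallel methods [7, 11] have bounds in terms of the total size, and are incomparable with these.

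Every adaptive bound above multiplies the size of the proof by the cost of a search. This looks unavoidable, since predecessor search needs $\Omega(\log\log n)$ time in near-linear space, even in a polynomial universe [18].

In this work, we remove that factor. A set operation may choose where to search, and every range contains a point at which the search takes constant time. For integer sets that are indexed separately in linear space, we obtain the following.

- Any expression with $k$ operands is evaluated in $O(k\delta)$ work (Theorem 1). For two sets this is $O(\delta)$, which is never worse than $O(m+1)$. As a consequence, Leapfrog Triejoin [19] can be matched at constant cost per iterator operation (Corollary 1).
- The intersection of $k$ sets is listed in $O(D)$ expected time, where $D=k\rho$ (Theorem 2).
- No cell-probe algorithm that stores the sets separately in polynomial space improves on either intersection bound as a function of these parameters (Theorem 3).

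Unlike the operations of [1], ours need an index on every operand and leave the operands unchanged. Building an index takes $O(nw^\varepsilon)$ expected time for any fixed $\varepsilon>0$. The result of an operation is not itself indexed.

Several ingredients are known. The index is a form of the constant-time range and prefix search of [2, 6], and our pivot is the "2-fattest number" used there. Recursive splitting for intersection appears in [4, 3], and sampling a random set appears in [5]. The lower bound is in the spirit of asymmetric communication arguments [16]. To our knowledge, the three theorems are new.

Section 2 contains the preliminaries and Section 3 describes the index. Sections 4 and 5 present the two algorithms. Section 6 proves the upper and lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Set expressions

Keys are integers in $[0,2^w)$. A *set expression* is a binary tree whose inner nodes are $\cup$, $\cap$ or $\setminus$, and whose $k$ leaves, the *operands*, are sets. A set *avoids* an interval if it has no key in it.

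**Definition 1.** An expression is *void* or *plain* on an interval $I$ according to these rules.

| Expression | Void on $I$ | Plain on $I$ |
|---|---|---|
| operand $S$ | $S$ avoids $I$ | always |
| $F\cup G$ | both are void | one is void and the other is plain |
| $F\cap G$ | at least one is void | at least one is void |
| $F\setminus G$ | $F$ is void | $F$ is void, or $F$ is plain and $G$ is void |

By induction, both properties pass to subintervals. An expression that is void on $I$ has no keys in $I$. An expression that is plain but not void on $I$ agrees there with one operand $S$, which the rules identify. We call the pair $(S,I)$ a *slice*. It stands for $S\cap I$.

### 2.2 Difficulty of an instance

**Definition 2.** An interval is *simple* for an expression $E$ if it is a single point or $E$ is plain on it. The *alternation* $\delta$ is the smallest number of simple intervals that partition the universe.

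For $A\cup B$, $A\cap B$ and $A\setminus B$, an interval is simple exactly when it is a point or one of the two sets avoids it. Cutting at the keys of the smaller set gives $\delta\le 2\min(|A|,|B|)+1$.

**Definition 3.** For $E=S_1\cap\dots\cap S_k$, let $\nu(I)$ be the number of sets that avoid $I$. Define
$$D=\min\sum_I \frac{k}{\max(1,\nu(I))},$$
where the minimum is over all partitions of the universe into simple intervals.

Thus $\delta\le D\le k\delta$. For intersections, $\delta$ and $D/k$ are the alternation and the redundancy of [5].

### 2.3 Time complexity model

We use a word RAM with $w$-bit words and the usual arithmetic and Boolean instructions. The most significant bit of a word can then be found in $O(1)$ time [13]. Parallel algorithms are measured by their *work* and *span* in the fork-join model.

In the *cell-probe model*, each set is stored in its own array of $w$-bit cells. The contents may depend on that set and on shared random coins, but not on the other sets. Computation is free, and we count the cells that a query reads.

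### 2.4 Standard primitives

Consider $N$ identifiers of $O(w)$ bits each.

**Dictionary.** They can be stored with word-sized values in $O(N)$ words, with $O(1)$ worst-case lookup time and $O(N)$ expected construction time [12]. Updates can be supported in $O(1)$ expected amortized time [10].

**Minimal perfect hashing.** There is a function that maps them bijectively to $[0,N)$, occupies $O(N+w)$ bits, and is evaluated in $O(1)$ time. It can be built in $O(N+\log w)$ expected time [15].

## 3 Dyadic Index

### 3.1 Index definition

A *dyadic interval of height $j$* has the form $[a2^j,(a+1)2^j)$. Let $J(x,j)$ be the one that contains $x$. The index of a set $S$ answers `First(J)` and `Last(J)`: the smallest and the largest key of $S$ in a dyadic interval $J$, if there is one. We describe `First`. The structure for `Last` is its mirror image.

A key $x$ *owns* $J$ if $x=\min(S\cap J)$. It owns $J(x,j)$ exactly for $0\le j\le t(x)$, where $t(x)$ is the highest bit in which $x$ differs from the previous key. For the smallest key, $t(x)=w$.

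Fix a constant integer $q\ge\max(2,1/\varepsilon)$ and put $\beta=\lfloor w^{1/q}\rfloor+1$. For $j\le t(x)$, we *mark* $J(x,j)$ if, for some $0\le i<q$,
$$\beta^i \text{ divides } j\qquad\text{and}\qquad t(x)-j<\beta^{i+1}.$$
Each key produces at most $q\beta$ marks. The index consists of three parts:

- the keys, in a sorted array;
- a dictionary that maps $J(x,t(x))$ to the position of $x$, for every key $x$;
- a minimal perfect hash function on the marked intervals, and an array that gives $t(x)$ for the owner $x$ of each of them.

### 3.2 Search in the index

Suppose that $J$ has height $j$. For each $i<q$, let $j_i$ be $j$ rounded up to a multiple of $\beta^i$. If $j_i\le w$, we do the following.

1. Hash the dyadic interval of height $j_i$ that contains $J$, and read a value $t$ from the array. If the interval is unmarked, $t$ is arbitrary.
2. If $j\le t\le w$, look up the dyadic interval of height $t$ that contains $J$ in the dictionary.
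3. If this yields a key that lies in $J$, return that key.

If no attempt succeeds, we report that $S$ avoids $J$.

### 3.3 Looking around a pivot

Let $[l,r]$ be a range with $l<r$, and let $j$ be the highest bit in which $l$ and $r$ differ. The *pivot* of the range is $z=2^j\lfloor r/2^j\rfloor$. Then $l<z\le r$, and the range lies inside the union of the dyadic intervals $[z-2^j,z)$ and $[z,z+2^j)$. If $l=r$, the pivot is $l$.

The procedure `Look(S, l, r)` returns two values:

- $\mathit{prev}(S)$, the largest key of $S$ in $[l,z)$, or $l-1$ if there is none;
- $\mathit{next}(S)$, the smallest key of $S$ in $[z,r]$, or $r+1$ if there is none.

It needs only `Last` of the left dyadic interval and `First` of the right one. For $l=r$, it needs only `First` of that point. `Look` also tells whether $z\in S$ and whether $S$ avoids $[l,r]$.

### 3.4 Executing update operations

For a changing set, we keep the keys in a doubly linked list, and map every marked interval directly to its owner with a dynamic dictionary. This is similar to the dynamic range reporting of [17].

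To insert a new key $x$, binary search over the heights for the smallest dyadic interval around $x$ that meets $S$. Its first or last key is a neighbor of $x$. An insertion or removal changes the marks only of $x$ and its two neighbors.

## 4 Parallel Evaluation of Set Expressions

We evaluate $E$ by calling Listing 1 on the whole universe. Each call settles as much as it can on both sides of the pivot, and recurses on what is left.

**Listing 1.** Evaluation of an expression on a range.

```
fun Evaluate(E, l, r):
    if l > r: return empty tree
    z := Pivot(l, r)
    pfor each operand S of E: Look(S, l, r)
    [z, y]   := longest simple interval in [l, r] that starts at z
    [x, z-1] := longest simple interval in [l, r] that ends at z-1
                                             // x = z if z = l
    in parallel:
        left  := Evaluate(E, l, x-1)
        right := Evaluate(E, y+1, r)
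    return tree(left, result on [x, z-1], result on [z, y], right)
```

To find $y$, we compute two numbers for every subexpression $F$. Let $e_F$ and $s_F$ be the largest values in $[z,r+1]$ such that $F$ is void on $[z,e_F)$ and plain on $[z,s_F)$. For an operand, $e_S=\mathit{next}(S)$ and $s_S=r+1$. Definition 1 gives
$$
\begin{aligned}
e_{F\cup G}&=\min(e_F,e_G), & s_{F\cup G}&=\max\bigl(\min(s_F,e_G),\min(e_F,s_G)\bigr),\\
e_{F\cap G}&=\max(e_F,e_G), & s_{F\cap G}&=e_{F\cap G},\\
e_{F\setminus G}&=e_F, & s_{F\setminus G}&=\max\bigl(e_F,\min(s_F,e_G)\bigr).
\end{aligned}
$$

If $s_E>z$, then $y=s_E-1$, and a second pass over $E$ identifies the slice. Otherwise $y=z$, and we evaluate $E$ at that point from the membership of $z$ in the operands. We find $x$ symmetrically. Every nonempty slice touches the pivot, so `Look` has already found its first or its last key.

For example, let $w=4$, $A=\{0,1,2,3,12,13\}$, $B=\{5,6,7,9,10\}$ and $E=A\cup B$. The first pivot is $8$, and the call produces the slices $(B,[4,7])$ and $(B,[8,11])$. The ranges $[0,3]$ and $[12,15]$ take one call each. This makes three calls, and indeed $\delta=3$.

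## 5 Intersection of Many Sets

Listing 1 consults all $k$ sets at every pivot. This is wasteful when many sets avoid the same interval, so we now consult a random one.

A single set may have only a short gap at the pivot. It then cuts in two an interval that a better set would have removed whole, and this can happen repeatedly. We add two rules to control it:

- a gap that reaches the right end of the current range is carried over to the following ranges;
- a set whose gap reaches the left end is remembered as the *witness*, and is tried again at later pivots.

We keep a stack of disjoint items in increasing order, with the leftmost on top. An item is either an unresolved range or a confirmed *answer*. For the top range $[l,r]$ with pivot $z$, let `Gap(S)` be the longest subinterval that contains $z$ and is avoided by $S$. It is empty if $z\in S$, and one call to `Look` finds it. Empty ranges are never pushed.

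**Listing 2.** Randomized intersection.

```
stack := { [0, 2^w - 1] };  W := S_1;  idle := 0
while stack is not empty:
    if the top item is an answer: pop it, print it, continue
    [l, r] := top item;  z := Pivot(l, r)         // a step begins
    X := one of the k sets, uniformly at random
    G := union of Gap(X) and Gap(W)
    if G is not empty:
        pop;  idle := 0
        if r in Gap(X):                           // carry
            while the top item is a range that X avoids: pop
        if l in Gap(X): W := X                    // new witness
        push the part of [l, r] to the right of G
        push the part of [l, r] to the left of G
    else:
        idle := idle + 1
        if idle = k:
            pop;  idle := 0
            push [z+1, r]
            if z is in all k sets: push answer z
            push [l, z-1]
```

## 6 Theoretical results

### 6.1 Upper bounds

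**Lemma 1.** *For fixed $\varepsilon>0$, the index of $n\ge1$ sorted keys occupies $O(n)$ words and is built in $O(nw^\varepsilon)$ expected time. It answers `First`, `Last` and `Look` in $O(1)$ worst-case time. The dynamic variant has the same query time, occupies $O(nw^\varepsilon)$ words, and takes $O(w^\varepsilon)$ expected amortized time per update.*

*Proof.* A returned key lies in $J$ and owns an interval that contains $J$. Hence it is the smallest key in $J$.

Conversely, let $x$ own $J$, so that $j_0=j\le t(x)$. Take the largest $i<q$ with $j_i\le t(x)$. If $i<q-1$, then $t(x)<j_{i+1}<j_i+\beta^{i+1}$. If $i=q-1$, then $t(x)-j_i\le w<\beta^q$. In both cases $J(x,j_i)$ is marked, so attempt $i$ finds $x$.

There are $O(n\beta)$ marks, which gives the construction time. Each takes $O(\log w)$ bits, and $\beta\log w=O(w)$, which gives the space. In the dynamic variant, a mark takes $O(1)$ words. An update makes $O(\log w)$ queries and changes $O(\beta)$ marks. ∎

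**Theorem 1.** *Let $E$ be an expression of height $h\ge1$ over $k$ indexed sets, with alternation $\delta$. Listing 1 returns its value as an ordered tree of at most $2\delta$ slices and single keys, in $O(k\delta)$ worst-case work and $O(h\min(w,\delta))$ span. With static indexes, the $Z$ keys of the result can be listed in order in $O(\delta+Z)$ further work and $O(w)$ further span.*

*Proof.* The calls partition the universe into simple intervals and evaluate $E$ on each of them, so the result is correct.

Fix a partition into $\delta$ simple intervals. We claim that each interval $I$ of this partition contains the pivot of at most one call. Consider a call on $[l,r]$ whose range contains all unsettled points of $I$.

- If $z\notin I$, these points all lie on one side of $z$. Those that remain unsettled go to a single recursive call.
- If $z\in I$, then $I\cap[z,r]$ is simple and starts at $z$. Likewise $I\cap[l,z-1]$ is empty, or is simple and ends at $z-1$. So the call settles all of them.

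The claim follows by induction from the first call. Hence there are at most $\delta$ calls on nonempty ranges. Each takes $O(k)$ work and $O(h)$ span, apart from its recursive calls.

Each recursive range lies in one half of the smallest dyadic interval that contains $[l,r]$. So the recursion has depth at most $\min(w+1,\delta)$.

To list the keys, we find the other end of each slice by a doubling search from its known end. We then sum the sizes over the tree and copy the slices in parallel. ∎

The theorem does not report both end keys of every slice within $O(k\delta)$ work, and in linear space it cannot. For $\{x\}\cup B$ we have $\delta\le3$, while both end keys would reveal the predecessor of $x$ in $B$.

**Corollary 1.** *Fix a join query and an order of its attributes. Store each relation as a trie in that order, with an index on every list of children. If Leapfrog Triejoin performs $\Lambda$ iterator operations on a database with $w$-bit values, then the join can be listed in $O(\Lambda)$ work and $O(w)$ span. The constants depend only on the query.*

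*Proof.* For each partial assignment that it reaches, Leapfrog Triejoin intersects a constant number of child lists and recurses on every common key. Each iterator operation passes over an interval that one list avoids. These intervals and the common keys cover the universe, and each common key is followed by an operation. Hence both the alternation and the output size of this intersection are at most a constant times its number of operations. We replace each intersection by Theorem 1, and recurse on the common keys in parallel. ∎

**Theorem 2.** *Listing 2 always lists the intersection of $k$ indexed sets correctly and in increasing order. Its expected running time is $O(D)$.*

*Proof.* A point is discarded only if some set omits it, and is printed only if all sets contain it. Items leave the top of the stack in increasing order. This proves correctness.

A step takes $O(1)$ amortized time. The carry is paid for by earlier pushes, and the test against all $k$ sets is paid for by the $k$ idle steps before it.

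Fix a partition that attains $D$, and let $I$ be one of its intervals. A step *belongs* to $I$ if its pivot is in $I$. If $\nu(I)=0$, then $I$ is a single common key, and exactly $k$ steps belong to it.

Now suppose $\nu(I)\ge1$. Call a step that belongs to $I$ *lucky* if $X$ avoids $I$. Whatever happened before, this has probability $\nu(I)/k$. Call a point *open* if it lies in a range on the stack.

*After a lucky step, the open points of $I$, if any, form a prefix of one range.* Indeed, `Gap(X)` contains $I\cap[l,r]$. If $I$ extends past $r$, then $r$ is in `Gap(X)`, and the carry removes all following ranges that are contained in $I$. No answer can interrupt it inside $I$, because answers are keys of $X$. Only a range that starts in $I$ and ends beyond it can remain.

*After a second lucky step, the open points of $I$, if any, form a prefix of the top range, and $W$ avoids $I$.* Ranges only shrink. So after the first lucky step, every step that belongs to $I$ has $l\in I$. At the second lucky step, `Gap(X)` therefore contains $l$. Thus $X$ becomes the witness, and no item is left before the open points of $I$.

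*From then on, at most one step belongs to $I$.* If the pivot is in $I$, then `Gap(W)` removes all open points of $I$. Otherwise the pivot is to the right of $I$, and whatever remains of $I$ is still a prefix of the top range. The witness changes in such a step only if `Gap(X)` contains both $l$ and $z$, and then nothing remains of $I$.

So the expected number of steps that belong to $I$ is at most $2k/\nu(I)+1$. Summing over the partition gives at most $3D$ steps in expectation. ∎

### 6.2 Lower bound

The next theorem lets us prescribe the difficulty $\kappa_j$ of each part of the instance separately.

**Theorem 3.** *Let $k\ge2$ be even, let $m\ge1$ and $w\ge400\log_2(km)$, and let $\kappa_1,\dots,\kappa_m\in[2,k]$ have sum $L$. There is a distribution on $k$-tuples of sets with the following properties.*

1. *The intersection always has $\delta\le2m+1$, and $\mathbb E[D]\le6L$.*
2. *Let $c\ge1$ be an integer. Suppose that a randomized cell-probe algorithm stores each set $S$ separately in at most $(|S|+2)^c$ cells, and on every input outputs the intersection with probability at least $9/10$. Then it makes $\Omega(L/c)$ probes in expectation on this distribution.*

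This matches Theorem 2. Taking every $\kappa_j=k$ gives $\Omega(k\delta)$, which matches Theorem 1.

*Proof.* **The distribution.** Put $Q=kmw$ and $R=Q^{20}$. The assumption on $w$ gives $mR\le2^w$. Take $m$ consecutive regions of $R$ points each, and choose $x_j$ uniformly and independently in region $j$.

Half of the sets equal $\{x_1,\dots,x_m\}$. The others are $S_1,\dots,S_{k/2}$. Each $S_i$ is a subset of the regions, and omits each point of region $j$ independently with probability $p_j=1/\kappa_j$.

Partition the universe into the points $x_j$ and the at most $m+1$ intervals that remain. Each such interval contributes at most $2$ to $D$. The value $\nu(\{x_j\})$ is binomial with parameters $k/2$ and $p_j$, so
$$\mathbb E\,\frac{k}{\max(1,\nu(\{x_j\}))}\le\mathbb E\,\frac{2k}{1+\nu(\{x_j\})}\le4\kappa_j.$$
Since $L\ge2m$, this proves the first property.

**Setup.** We give $x=(x_1,\dots,x_m)$ to the algorithm for free, so it probes only the sets $S_i$. Each of these occupies at most $R^{2c}$ cells.

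Put $T=km\ge L$. If the algorithm exceeds $T$ probes with probability more than $0.05$, we are done. So assume otherwise, and cut it off after $T$ probes. All the definitions below are made for each fixed value of the coins.

A *history of $S_i$* lists the addresses of the first few probes into $S_i$ and their contents. The last content may be left out. The event that a given history occurs is the intersection of two independent events:

- an event about $x$ and the other sets, namely that these addresses are requested when these contents are returned;
- an event about $S_i$, namely that its cells have these contents.

In particular, appending the last content to a history does not change the conditional distribution of $x$.

Let $y$ be a point of region $j$. A probe into $S_i$ *exposes* $y$ if, given the history of $S_i$ up to that probe's address, $x_j=y$ has probability more than $R^{-1/2}$. The point $y$ is *suspect* for $S_i$ if, given the contents read from $S_i$ so far, $y\in S_i$ has probability more than $(1+\frac1{100k})(1-p_j)$.

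Let $Y$ be the number of pairs $(i,j)$ such that some probe into $S_i$ exposes $x_j$. We bound $\mathbb E[Y]$ from both sides.

**A probe exposes few of the $x_j$.** Fix $S_i$. There are at most $R^{2ct}$ sequences of $t\le T$ addresses. Each sequence determines its contents, and so its exposed points. It exposes at most $T\sqrt R\le R^{0.55}$ points per region.

Since $x$ is independent of $S_i$, the probability that these points include at least $a$ of the $x_j$ is at most $(mR^{-0.45})^a\le R^{-0.4a}$. Take $a=(5c+5)t$, and sum over all sequences and all $t\ge1$. The sum is at most $\sum_{t\ge1}R^{-2t}\le1/R$. Adding over $i$, we get
$$\mathbb E[Y]\le(5c+5)\,\mathbb E[\text{probes}]+km/R.\tag{1}$$

**An unexposed $x_j$ is rarely suspect.** Fix $x$ and all sets except $S_i$. A history of $S_i$ that includes its last content is then determined by its contents, so there are at most $2^{(T+1)w}$ such histories. Hence, except with probability $1/R$, the contents seen at every moment have probability at least $2^{-(T+1)w}/R$.

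Conditioning on such contents gives $S_i$ relative entropy at most $(T+2)w\le2kmw$ from its product distribution. The relative entropies of the individual points add up to at most this amount. By Pinsker's inequality, each suspect point contributes at least $2(200k)^{-2}$. So there are at most $40000k^3mw$ suspect points.

Given the history, $x_j$ equals any particular unexposed point with probability at most $R^{-1/2}$. Take a union bound over the sets, the probes and the suspect points. The probability that $x_j$ is ever suspect for a set that has not exposed it is at most
$$k/R+20000\,k^5m^2w\,R^{-1/2}<0.01.\tag{2}$$

**Many sets must expose each $x_j$.** Fix $j$, and let $G$ be the event that $x_j$ belongs to every set. Then $\Pr[G]=(1-p_j)^{k/2}\le e^{-1/2}<0.61$. Follow the run until the first of these events:

- (a) $x_j$ has just become suspect for a set that has not exposed it;
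- (b) the algorithm halts;
- (c) it is about to exceed $T$ probes;
- (d) its next probe would raise the number of sets that have exposed $x_j$ above $\kappa_j/100$.

The *view* at this moment consists of the coins, $x$, and the cells read so far. Given the view, the sets $S_i$ are independent. Conditioning on $G$ therefore multiplies the probability of the view by
$$\prod_i\frac{\Pr[x_j\in S_i\mid\text{view}]}{1-p_j}.$$

A set that has exposed $x_j$ contributes at most $1/(1-p_j)\le2$. In cases (b), (c) and (d), every other set contributes at most $1+\frac1{100k}$. The product is then at most
$$(1-p_j)^{-\kappa_j/100}\,e^{1/200}\le4^{1/100}e^{1/200}<1.02.$$
In case (a), one more set may contribute a factor of $2$, so the product is at most $2.04$.

Given $G$, the algorithm halts with $x_j$ missing from its output with probability at most $0.1$. Without conditioning, it outputs $x_j$ with probability at most $\Pr[G]+0.1<0.71$. Case (c) has probability at most $0.05$, and (2) bounds case (a). Therefore
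$$0.9\le1.02\,\bigl(0.71+0.05+\Pr[\text{(d)}]\bigr)+2.04\cdot0.01,$$
which gives $\Pr[\text{(d)}]\ge0.1$.

In case (d), more than $\kappa_j/100$ sets expose $x_j$ within the first $T$ probes. Summing over $j$ gives $\mathbb E[Y]\ge L/1000$. Since $km/R\le L/2000$, inequality (1) yields
$$\mathbb E[\text{probes}]\ge\frac{L}{10000(c+1)}.\qquad∎$$

## 7 Conclusion

We have shown that operations on separately indexed integer sets need not pay for a search at each alternation. For $k$-way intersection, the resulting bounds $O(k\delta)$ and $O(D)$ are optimal in terms of these parameters, even against polynomial space and bounded error.

Three questions remain. Our $O(D)$ algorithm is sequential, and we do not know whether it can be given small span. The factor $k$ is necessary for intersections, but is wasteful for expressions dominated by large unions. Finally, our updates cost $O(w^\varepsilon)$. It would be interesting to know whether smooth keys allow the doubly-logarithmic updates of [1] together with constant work per alternation.

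## References

1. Aksenov, V., Kokorin, I., Martsenyuk, A.: Parallel-batched interpolation search tree. arXiv:2306.13785 (2023)
2. Alstrup, S., Brodal, G.S., Rauhe, T.: Optimal static range reporting in one dimension. In: STOC (2001)
3. Arroyuelo, D., Castillo, J.P.: Trie-compressed intersectable sets. arXiv:2212.00946 (2022)
4. Baeza-Yates, R.: A fast set intersection algorithm for sorted sequences. In: CPM (2004)
5. Barbay, J., Kenyon, C.: Alternation and redundancy analysis of the intersection problem. ACM Trans. Algorithms 4(1) (2008)
6. Belazzougui, D., Boldi, P., Pagh, R., Vigna, S.: Fast prefix search in little space, with applications. In: ESA (2010)
7. Bille, P., Pagh, A., Pagh, R.: Fast evaluation of union-intersection expressions. In: ISAAC (2007)
8. Blelloch, G.E., Ferizovic, D., Sun, Y.: Just join for parallel ordered sets. In: SPAA (2016)
9. Demaine, E.D., López-Ortiz, A., Munro, J.I.: Adaptive set intersections, unions, and differences. In: SODA (2000)
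10. Dietzfelbinger, M., Karlin, A., Mehlhorn, K., Meyer auf der Heide, F., Rohnert, H., Tarjan, R.E.: Dynamic perfect hashing: upper and lower bounds. SIAM J. Comput. 23(4) (1994)
11. Eppstein, D., Goodrich, M.T., Mitzenmacher, M., Torres, M.R.: 2-3 cuckoo filters for faster triangle listing and set intersection. In: PODS (2017)
12. Fredman, M.L., Komlós, J., Szemerédi, E.: Storing a sparse table with O(1) worst case access time. J. ACM 31(3) (1984)
13. Fredman, M.L., Willard, D.E.: Surpassing the information theoretic bound with fusion trees. J. Comput. Syst. Sci. 47(3) (1993)
14. Gagie, T., Navarro, G., Puglisi, S.J.: New algorithms on wavelet trees and applications to information retrieval. Theor. Comput. Sci. 426–427 (2012)
15. Hagerup, T., Tholey, T.: Efficient minimal perfect hashing in nearly minimal space. In: STACS (2001)
16. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57(1) (1998)
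17. Mortensen, C.W., Pagh, R., Pătraşcu, M.: On dynamic range reporting in one dimension. In: STOC (2005)
18. Pătraşcu, M., Thorup, M.: Time-space trade-offs for predecessor search. In: STOC (2006)
19. Veldhuizen, T.L.: Leapfrog Triejoin: a simple, worst-case optimal join algorithm. In: ICDT (2014)
20. Willard, D.E.: Log-logarithmic worst-case range queries are possible in space Θ(N). Inf. Process. Lett. 17(2) (1983)
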